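# The Kullback–Leibler support of dependent tail-free processes

Claude

*Autonomous unpublished manuscript*

## Summary

We determine the Kullback–Leibler support, uniform over a compact predictor space, of the logistic dependent tail-free process of Jara & Hanson (2011). A necessary and sufficient criterion is given for arbitrary Gaussian processes with continuous paths. It becomes explicit when the covariance functions depend only on the level of the tree, have constant variance in the predictor, and have dense reproducing kernel Hilbert spaces. The support is then as large as possible if and only if the variances are summable and the expected supremum of the sum of the first $m$ processes on a branch is $O(m)$. This largest support consists of the families whose partition probabilities and divergence from the centring distribution are finite and continuous in the predictor. The condition on the divergence is absent from the original support theorem and cannot be dropped. For summable variances and a fixed centring distribution, we also bound the posterior expected divergence, averaged over the predictors. With dense Hilbert spaces, the posterior is consistent in this divergence exactly when the true conditional relative entropy is finite.

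*Some key words:* Bayesian nonparametrics; Density regression; Gaussian process; Polya tree; Posterior consistency.

## 1. Introduction

In density regression a response $y\in\mathbb R$ is observed with predictors $x\in\mathcal X$, and the unknown is the whole family $G^0=\{G^0_x:x\in\mathcal X\}$ of conditional distributions. A nonparametric prior for this family should charge every neighbourhood of every plausible truth. With $D$ denoting Kullback–Leibler divergence, a strong form of this requirement is

$$\mathrm{pr}\Big\{\sup_{x\in\mathcal X}D(G^0_x,G_x)<\delta\Big\}>0\quad\text{for all }\delta>0.\tag{1}$$

We call the set $\mathcal S$ of families satisfying (1) the uniform support of the prior.

Jara & Hanson (2011) constructed a prior in which the splitting probabilities of a binary tree are logistic transforms of Gaussian processes in $x$. Their Proposition 2 asserts (1) when the variances are summable over levels, each $G^0_x$ is absolutely continuous, and each true logit lies in the corresponding reproducing kernel Hilbert space. Without predictors, the analogous result for Polya trees assumes finite relative entropy (Lavine, 1994; Ghosal & van der Vaart, 2017, Ch. 7). Later studies give sufficient conditions for large support of dependent Dirichlet process mixtures (Barrientos et al., 2012; Iturriaga et al., 2024), dependent Bernstein polynomials (Barrientos et al., 2017; Wehrhahn et al., 2022) and conditional optional Polya trees (Ma, 2017). For other priors on conditional densities, consistency has been established in weak and integrated $L^1$ senses (Pati et al., 2013; Norets & Pelenis, 2014), and adaptive rates in integrated Hellinger distance (Shen & Ghosal, 2016; Norets & Pati, 2017; Norets & Stenborg Petterson, 2026). Corrêa et al. (2025) study Kullback–Leibler consistency of Polya trees without predictors. We know of no earlier characterization of the uniform support of the dependent tail-free process.

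We give such a characterization for compact $\mathcal X$. It shows that the original proposition, as printed, needs correction, and that the corrected statement holds for a much larger class of truths. The main difficulty is the supremum over $x$: at each of infinitely many levels, it can pick predictor values at which the Gaussian processes are unusually large. Propositions 2 and 3 identify how much of this behaviour can be tolerated. We then show that the posterior converges in the averaged Kullback–Leibler divergence, a conclusion that support arguments alone do not provide. For this second result the true conditional density need not be continuous, bounded or positive.

## 2. The support of a general dependent tail-free process

### 2·1. The process

Let $\mathcal X\subset\mathbb R^q$ be compact, and let the centring distribution $G_\theta$ have a positive Lebesgue density on $\mathbb R$. For a binary word $\epsilon$ of length $|\epsilon|\ge0$, let $B_\epsilon$ be the corresponding dyadic quantile interval of $G_\theta$. Thus $B_\emptyset=\mathbb R$, $B_\epsilon$ is the disjoint union of $B_{\epsilon0}$ and $B_{\epsilon1}$, and $G_\theta(B_\epsilon)=2^{-|\epsilon|}$. Put $h(t)=e^t/(1+e^t)$.

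**Definition 1.** *Let the $\eta_\epsilon$ be independent centred Gaussian processes on $\mathcal X$ with continuous paths, covariance functions $V_\epsilon$ and reproducing kernel Hilbert spaces $\mathbb H_\epsilon$. The dependent tail-free process is given by*

$$G_x(B_{\epsilon0})=G_x(B_\epsilon)\,h\{\eta_\epsilon(x)\},\qquad G_x(B_{\epsilon1})=G_x(B_\epsilon)\,h\{-\eta_\epsilon(x)\}.$$

*It is called rich if every $\mathbb H_\epsilon$ is dense in the space $C(\mathcal X)$ of continuous functions.*

Jara & Hanson write $\eta_{\epsilon0}$ for our $\eta_\epsilon$, and take its variance to be $2/\rho(|\epsilon|+1)$.

These masses always define a probability measure on infinite binary sequences, a space which contains $\mathbb R$ as the complement of a countable set. Divergences are computed on that space. They are the increasing limits of the divergences on the finite partitions. For the regular processes of §3·1, almost surely all the $G_x$ are distributions on $\mathbb R$; see Appendix B.

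For a family $G^0$, write $p_\epsilon(x)=G^0_x(B_\epsilon)$ and $r_\epsilon=p_{\epsilon0}/p_\epsilon$, with $r_\epsilon=1/2$ where $p_\epsilon=0$. Let

$$\kappa(r,t)=r\log\frac{r}{h(t)}+(1-r)\log\frac{1-r}{1-h(t)},\qquad \psi(t)=\log\cosh(t/2).$$

The chain rule gives

$$D(G^0_x,G_x)=\sum_\epsilon p_\epsilon(x)\,\kappa\{r_\epsilon(x),\eta_\epsilon(x)\}.\tag{2}$$

Setting every $\eta_\epsilon$ to zero gives the relative entropy $H(x)=D(G^0_x,G_\theta)$.

### 2·2. An exact criterion

Three conditions govern the support:

* **(C1)** for every $\epsilon$, $\ \inf_{f\in\mathbb H_\epsilon}\sup_x p_\epsilon(x)\kappa\{r_\epsilon(x),f(x)\}=0$;
* **(C2)** $H$ is finite and continuous on $\mathcal X$;
* **(C3)** almost surely, $\sup_x\sum_{|\epsilon|\ge m}p_\epsilon(x)\psi\{\eta_\epsilon(x)\}\to0$ as $m\to\infty$.

Condition (C1) holds if $h^{-1}\circ r_\epsilon\in\mathbb H_\epsilon$, as Jara & Hanson assume, but it also allows splitting probabilities equal to zero or one. Appendix A contains the proof of the next result.

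**Proposition 1.** *For any dependent tail-free process, $G^0\in\mathcal S$ if and only if* (C1)–(C3) *hold. Condition* (C1) *implies that all the $p_\epsilon$ are continuous, and is equivalent to this for a rich process.*

Let $\mathcal C$ be the class of families for which all the $p_\epsilon$ are continuous and (C2) holds. This class does not involve the covariance functions, and $\mathcal S\subset\mathcal C$ for every choice of them.

The hypotheses of Proposition 2 of Jara & Hanson do not imply (C2). Take $\mathcal X=[0,1]$ and Ornstein–Uhlenbeck processes, whose Hilbert spaces contain all smooth functions. If $G_\theta$ is normal and every $G^0_x$ is standard Cauchy, the true logits are constants. However, $H=\infty$, so (1) fails.

Boundedness of $H$ is not enough either. Fix a smooth function $\phi:\mathbb R\to[0,1]$, supported in $(0,1)$ and with maximum one. For $k\ge1$, choose a word $\epsilon^k$ of length $2^k$, and put

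$$a_k(x)=2^{-k}\phi\{k(k+1)x-k\},\qquad G^0_x=\Big\{1-\sum_k a_k(x)\Big\}G_\theta+\sum_k a_k(x)\,G_\theta(\cdot\mid B_{\epsilon^k}).$$

The $a_k$ have disjoint supports, and all the $p_\epsilon$ are smooth and positive. Convexity gives $H\le\log2$, and $H(0)=0$. If $x_k$ maximizes $a_k$, then $x_k\to0$, while the divergence on $B_{\epsilon^k}$ and its complement gives $H(x_k)\ge\log2-o(1)$. Hence $G^0\notin\mathcal S$.

## 3. Processes with the largest support

### 3·1. Regular processes

Condition (C3) involves both the truth and the prior. The following condition on the prior alone removes it.

**Definition 2.** *The process is regular if there are constants $\sigma_j$ and independent centred Gaussian processes $\zeta_j$ $(j\ge0)$ with continuous paths such that*

$$V_\epsilon(x,x)\le\sigma_j^2,\qquad E\{\eta_\epsilon(x)-\eta_\epsilon(x')\}^2\le E\{\zeta_j(x)-\zeta_j(x')\}^2$$

*for $|\epsilon|=j$ and all $x,x'$, and such that, with $W_m=E\sup_x\sum_{j<m}\zeta_j(x)$,*

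$$\sum_{j\ge0}\sigma_j^2<\infty,\qquad \sup_{m\ge1}W_m/m<\infty.\tag{3}$$

Our main result is proved in Appendix B.

**Proposition 2.** *For a regular process, $G^0\in\mathcal S$ if and only if* (C1) *and* (C2) *hold. In particular, $\mathcal S=\mathcal C$ for every rich regular process.*

### 3·2. Prior specification

When the covariance functions depend only on the level, neither part of (3) can be weakened; see Appendix C.

**Proposition 3.** *Suppose that $V_\epsilon=V_j$ for $|\epsilon|=j$, and that $V_j(x,x)=\sigma_j^2$ for all $x$. Compute $W_m$ from independent processes $\zeta_j$ with covariance functions $V_j$.*

*(i) If $\sum_j\sigma_j^2=\infty$, then $\mathcal S$ is empty.*

*(ii) If $\sum_j\sigma_j^2<\infty$ and $W_m/m$ is unbounded, there is a single distribution $G^0$, equivalent to $G_\theta$, such that $D(G^0,G_\theta)<\infty$ and $\sup_xD(G^0,G_x)=\infty$ almost surely.*

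*(iii) If the process is rich, then $\mathcal S=\mathcal C$ if and only if* (3) *holds.*

Common specifications with summable variances are regular. If $V_\epsilon=c_{|\epsilon|}V$ for one covariance function $V$ and $\sum_jc_j<\infty$, then $W_m$ is bounded. This includes the linear process of Jara & Hanson with their $g$-prior. If instead $E\{\eta_\epsilon(x)-\eta_\epsilon(x')\}^2\le C\|x-x'\|^c$, with the same $C,c>0$ at all nodes, we may assume $c<2$ and take the $\zeta_j$ to be identically distributed fractional Brownian fields. Then $W_m=m^{1/2}W_1$.

The threshold appears when the correlation length shrinks down the tree. On $[0,1]$, let

$$V_j(x,x')=2(j+1)^{-2}\exp(-A_j|x-x'|),\qquad A_j=\exp(j^b),\quad b>0,\tag{4}$$

which corresponds to the customary $\rho(j)=j^2$. Appendix C shows that $\mathcal S=\mathcal C$ if and only if $b\le3$. For $b>3$, the original proposition fails even for a truth that has finite relative entropy and does not depend on $x$.

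### 3·3. Normal centring and mixtures

Under normal centring, the support can be described without reference to the partitions. The proof is in Appendix D.

**Proposition 4.** *Let the process be rich and regular, with $G_\theta=N(0,\theta^2)$. Then $G^0\in\mathcal S$ if and only if the $G^0_x$ have Lebesgue densities $g^0_x$ such that $x\mapsto g^0_x$ is continuous in $L^1$, and $\int y^2g^0_x(y)\,dy$ and $\int g^0_x\log g^0_x$ are finite and continuous in $x$. Every such family also satisfies* (1) *when $\theta$ and a positive factor multiplying all the covariance functions are given any prior.*

### 3·4. Posterior inference

Now fix $\theta$, and assume only that

$$V_\epsilon(x,x)\le\sigma_{|\epsilon|}^2\ \text{ for all }\epsilon\text{ and }x,\qquad\sum_j\sigma_j^2<\infty.\tag{5}$$

Let $(x_i,y_i)$ $(i=1,\ldots,n)$ be independent, with $x_i\sim Q$ and $y_i\mid x_i\sim G^0_{x_i}$. Here $Q$ is any distribution on $\mathcal X$, and $G^0$ is any measurable family with $G^0_x\ll G_\theta$. Writing $\nu_n$ for the posterior, define

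$$\mathcal R_n=E\iint D(G^0_x,G_x)\,Q(dx)\,\nu_n(dG),$$

where the expectation is over the data. Let $\lambda_{\epsilon,1}\ge\lambda_{\epsilon,2}\ge\cdots$ be the eigenvalues of the integral operator with kernel $V_\epsilon$ on $L^2(p_\epsilon\,dQ)$. Appendix E establishes the following bound.

**Proposition 5.** *Under* (5), *there is a constant $C$, depending only on $\max_j\sigma_j$, such that for every $n$, with $N=n+1$,*

$$\mathcal R_n\le\sum_\epsilon\left[\inf_{f\in\mathbb H_\epsilon}\left\{2\int p_\epsilon\,\kappa(r_\epsilon,f)\,dQ+\frac{\|f\|^2_{\mathbb H_\epsilon}}N\right\}+\frac CN\sum_i\log(1+N\lambda_{\epsilon,i})\right].\tag{6}$$

For a single binary regression, Kakade & Ng (2005) and Seeger et al. (2008) bounded the cumulative loss of the predictive distributions by quantities of this form. Inequality (6) controls a draw from the posterior at a given sample size. It yields an exact condition for consistency, proved in Appendix F.

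**Proposition 6.** *Assume* (5), *and that either the process is rich or* (C1) *holds. If $\int H\,dQ<\infty$, then $\mathcal R_n\to0$. If $\int H\,dQ=\infty$, then $\int D(G^0_x,G_x)\,Q(dx)=\infty$ with posterior probability one, for every $n$.*

By the Markov and Pinsker inequalities, $\mathcal R_n\to0$ also gives posterior consistency, in probability, in integrated total variation.

## 4. Application

We apply (6) to smooth conditional densities on $\mathcal X=[0,1]^q$. Let $\varphi(x,u)$ be the true conditional density of $u=G_\theta\{(-\infty,y]\}$. For $0<\alpha\le1$, $\beta>0$ and $L>1$, let $\mathcal F$ be the class defined by

$$L^{-1}\le\varphi\le L,\qquad|\varphi(x,u)-\varphi(x,u')|\le L|u-u'|^\alpha,\qquad\sup_u\|\varphi(\cdot,u)\|_{C^\beta(\mathcal X)}\le L,$$

where $C^\beta$ is the Hölder space. At level $j$, use the Matérn covariance function with spectral density

$$(A_j^2+\|\omega\|^2)^{-\beta-q/2},\qquad A_j=2^{j\alpha/\beta}.\tag{7}$$

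Its variance is proportional to $4^{-j\alpha}$, and the prior does not depend on $n$. This choice combines the geometric precisions used by Castillo (2017) for Polya trees with rescaling as in van der Vaart & van Zanten (2007). The resulting rate is derived in Appendix F.

**Proposition 7.** *Under* (7), *if $Q$ has a Lebesgue density bounded by $L$, then*

$$\sup_{G^0\in\mathcal F}\mathcal R_n\le Cn^{-2\gamma/(2\gamma+1)},\qquad \gamma^{-1}=\alpha^{-1}+q\beta^{-1},$$

*where $C$ depends only on $\alpha,\beta,q$ and $L$.*

This is the usual minimax order for anisotropic smoothness (cf. Yang & Barron, 1999), with no logarithmic factor. The loss is stronger than the Hellinger loss in the papers cited in §1. Unlike their results, Proposition 7 is not adaptive, and it is limited to smoothness at most one in the response.

## 5. Discussion

The uniform support is subject to two separate restrictions. Continuity of the relative entropy is forced on the truth, whatever the covariance functions. Linear growth of $W_m$ is a restriction on the prior, and it has no counterpart without predictors. We proved its necessity for covariance functions that depend only on the level. For irregular processes that vary within levels, Proposition 1 remains exact, but (C3) must be checked directly.

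The posterior results average over the predictors and keep $\theta$ fixed. We have not shown that the posterior concentrates on the uniform neighbourhoods in (1). Our argument also does not cover the posterior under a random $\theta$, because the nodes are then dependent given the data.

## Appendix A. Preliminaries and proof of Proposition 1

We use the following standard facts. In (F1)–(F3), $Z$ and $Z'$ are centred Gaussian processes with continuous paths on a compact metric space.

* **(F1)** If the increments of $Z$ have variances at most those of $Z'$, then $E\sup Z\le E\sup Z'$. This is the Sudakov–Fernique inequality (Adler & Taylor, 2007, Ch. 2).
* **(F2)** If $\operatorname{var}Z(x)\le s^2$ for all $x$, then $\operatorname{var}(\sup Z)\le s^2$. Each tail probability of $\sup Z-E\sup Z$ at distance $t$ is at most $\exp\{-t^2/(2s^2)\}$ (Boucheron et al., 2013, Ch. 5).
* **(F3)** The support of $Z$ in the uniform norm is the closure of its reproducing kernel Hilbert space (Ghosal & van der Vaart, 2017, Ch. 11).
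* **(F4)** For distributions $P,P'$ and $f\ge0$, $\int f\,dP\le D(P,P')+\log\int e^f\,dP'$ (Boucheron et al., 2013, Ch. 4).

The function $\kappa(r,\cdot)$ is nonnegative, convex and 1-Lipschitz, with second derivative $h'\le1/4$. Also $0\le\psi(t)\le\min(t^2/8,|t|/2)$. Direct calculation gives $\kappa(r,t)=\kappa(r,0)+\psi(t)-(r-1/2)t$, so that

$$\kappa(r,t)+\kappa(r,-t)=2\kappa(r,0)+2\psi(t).\tag{8}$$

Write

$$H_m=\sum_{|\epsilon|<m}p_\epsilon\kappa(r_\epsilon,0)=\sum_{|\epsilon|=m}p_\epsilon\log(2^mp_\epsilon),$$

which increases to $H$.

*The assertions about* (C1). Pinsker's inequality gives $|p_{\epsilon0}-p_\epsilon h(f)|^2\le p_\epsilon\kappa(r_\epsilon,f)/2$. Under (C1), continuity of $p_\epsilon$ therefore makes $p_{\epsilon0}$ a uniform limit of continuous functions. Induction from $p_\emptyset=1$ shows that all the $p_\epsilon$, and hence all the $H_m$, are continuous.

Conversely, if the $p_\epsilon$ are continuous, then $f=\log\{(p_{\epsilon0}+\delta)/(p_{\epsilon1}+\delta)\}$ is continuous and

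$$p_\epsilon\kappa(r_\epsilon,f)\le p_\epsilon\log(1+2\delta/p_\epsilon)\le2\delta.$$

For a rich process, (C1) follows from the Lipschitz property of $\kappa$.

*Necessity.* Let

$$T_m(\eta)=\sup_x\sum_{|\epsilon|\ge m}p_\epsilon(x)\kappa\{r_\epsilon(x),\eta_\epsilon(x)\}.$$

This is a supremum of continuous functions of $\eta=(\eta_\epsilon)$, and so is measurable. It decreases in $m$, and its limit is almost surely constant by Kolmogorov's zero-one law.

If $G^0\in\mathcal S$, then $\mathrm{pr}(T_0<\delta)>0$ for every $\delta>0$, so the constant is zero. Since $-\eta$ has the law of $\eta$, also $T_m(-\eta)\to0$ almost surely. By (8),

$$2\sup_x\Big\{H-H_m+\sum_{|\epsilon|\ge m}p_\epsilon\psi(\eta_\epsilon)\Big\}\le T_m(\eta)+T_m(-\eta)\to0.$$

This proves (C3), and shows that $H_m\to H$ uniformly. By (F3), the event $T_0<\delta$ contains a realization in which $\eta_\epsilon$ lies in the closure of $\mathbb H_\epsilon$. This gives (C1). The $H_m$ are then continuous, and (C2) follows.

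*Sufficiency.* Under (C1) and (C2), Dini's theorem gives $H_m\to H$ uniformly. By (8), $\kappa(r,t)\le2\kappa(r,0)+2\psi(t)$, so (C3) implies $T_m\to0$ almost surely. Choose $m$ such that $\mathrm{pr}(T_m<\delta/2)>0$.

By (C1) and (F3), for each $|\epsilon|<m$ the event $\sup_xp_\epsilon\kappa(r_\epsilon,\eta_\epsilon)<2^{-m-1}\delta$ has positive probability. These $2^m-1$ events and $\{T_m<\delta/2\}$ are independent, and together they imply $T_0<\delta$. By (2), this is (1). ∎

## Appendix B. Proof of Proposition 2

We first record a form of uniform integrability.

**Lemma 1.** *Let $G^0\in\mathcal C$. If $f_{m,x}\ge0$ and $\sup_x\int(e^{f_{m,x}}-1)\,dG_\theta\to0$ as $m\to\infty$, then $\sup_x\int f_{m,x}\,dG^0_x\to0$.*

*Proof.* Let $G^0_{x,l}=\sum_{|\epsilon|=l}p_\epsilon(x)G_\theta(\cdot\mid B_\epsilon)$. Then $G^0_{x,l}\le2^lG_\theta$ and $D(G^0_x,G^0_{x,l})=H(x)-H_l(x)$. By (F4),

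$$\int f_{m,x}\,dG^0_x\le\sup_{\mathcal X}(H-H_l)+2^l\int(e^{f_{m,x}}-1)\,dG_\theta.$$

Let $m\to\infty$ and then $l\to\infty$, using Dini's theorem. ∎

Assume (C1) and (C2), so that $G^0\in\mathcal C$. By Proposition 1, it suffices to prove (C3). Call a word $\epsilon$ heavy at $x$ if $p_\epsilon(x)>2^{-|\epsilon|/2}$, and light otherwise. Put $s^2=\sum_j\sigma_j^2$ and $\bar H=\max_xH(x)$.

*Step 1: sums along branches.* Write $\epsilon|j$ for the first $j$ letters of $\epsilon$, and set

$$M_k=\max_{|\epsilon|=k}\sup_x\sum_{j=0}^k|\eta_{\epsilon|j}(x)|.$$

This is the largest of $2^{2k+1}$ suprema of processes $\sum_{j\le k}\pm\eta_{\epsilon|j}$. Each process has variance at most $s^2$, and has expected supremum at most $W_{k+1}$ by (F1). By (F2),

$$\mathrm{pr}(M_k>W_{k+1}+k)\le2^{2k+1}\exp\{-k^2/(2s^2)\}.$$

The Borel–Cantelli lemma and (3) give $M=\sup_{k\ge1}M_k/k<\infty$ almost surely.

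Concavity of $\log h$ now gives $G_x(B_\epsilon)\le h(M)^{|\epsilon|}$ for all $x$ and all $|\epsilon|\ge2$. Thus all the $G_x$ are atomless and live on $\mathbb R$, as claimed in §2·1.

*Step 2: heavy words.* For $m\ge1$, let $\tau_{m,x}(y)$ be the supremum of the levels $j\ge m$ at which the interval containing $y$ is heavy at $x$. Set it to zero if there is no such level.

There are at most $2^{j/2}$ heavy words of length $j$, and their intervals have total $G_\theta$-mass at most $2^{-j/2}$. Hence $\tau_{m,x}$ is finite $G_\theta$-almost everywhere, and

$$\int(2^{\tau_{m,x}/4}-1)\,dG_\theta\le\sum_{j\ge m}2^{-j/4}.$$

Lemma 1 yields $\sup_x\int\tau_{m,x}\,dG^0_x\to0$.

On the branch of $y$, all heavy words of length at least $m$ occur by level $\tau_{m,x}(y)$. Since $\psi(t)\le|t|/2$, their values of $\psi\{\eta_\epsilon(x)\}$ sum to at most $M\tau_{m,x}(y)/2$. Integrating with respect to $G^0_x$ gives

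$$\sup_x\sum_{|\epsilon|\ge m,\ \epsilon\text{ heavy at }x}p_\epsilon(x)\psi\{\eta_\epsilon(x)\}\le\frac M2\sup_x\int\tau_{m,x}\,dG^0_x\to0\tag{9}$$

almost surely.

*Step 3: light words.* Let $\mathcal P_j$ be the compact set of vectors $w=(w_\epsilon)_{|\epsilon|=j}$ such that

$$0\le w_\epsilon\le2^{-j/2},\qquad\sum_\epsilon w_\epsilon\log^+(2^jw_\epsilon)\le\bar H+1.$$

We have $H_j\le\bar H$ and $t\log t\ge-1/e$. Therefore, for every $x$, the vector $\{p_\epsilon(x)\}_{|\epsilon|=j}$ with its heavy entries replaced by zero belongs to $\mathcal P_j$. The light words of length $j$ thus contribute at most $U_j^2/8$ to (C3), where

$$U_j=\sup_x\sup_{w\in\mathcal P_j}\Big\{\sum_{|\epsilon|=j}w_\epsilon\eta_\epsilon(x)^2\Big\}^{1/2}=\sup_x\sup_{u\in\mathcal A_j}Z(u,x).$$

Here $Z(u,x)=\sum_{|\epsilon|=j}u_\epsilon\eta_\epsilon(x)$ and $\mathcal A_j=\{(w_\epsilon^{1/2}a_\epsilon):w\in\mathcal P_j,\ \|a\|\le1\}$.

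We bound $EU_j$ by the comparison that underlies Chevet's inequality (Ledoux & Talagrand, 1991, Ch. 3). Every $u\in\mathcal A_j$ has $\|u\|\le2^{-j/4}$, so independence of the $\eta_\epsilon$ gives

$$E\{Z(u,x)-Z(u',x')\}^2\le2\sigma_j^2\|u-u'\|^2+2^{1-j/2}E\{\zeta_j(x)-\zeta_j(x')\}^2.$$

Let $\xi$ be a standard normal vector independent of $\zeta_j$. By (F1),

$$EU_j\le2^{1/2}\sigma_j\,E\sup_{u\in\mathcal A_j}u^{\mathrm T}\xi+2^{1/2-j/4}E\sup_x\zeta_j(x).$$

Young's inequality gives $wz\le w\log^+(2^jw)+2^{-j}e^z$ for $w\ge0$. Taking $z=\xi_\epsilon^2/4$ and summing over $\epsilon$, we obtain

$$E\sup_{u\in\mathcal A_j}(u^{\mathrm T}\xi)^2=E\sup_{w\in\mathcal P_j}\sum_\epsilon w_\epsilon\xi_\epsilon^2\le4(\bar H+1+2^{1/2}).$$

Jensen's inequality gives $E\sup\zeta_j\le W_{j+1}=O(j+1)$, and (F2) gives $\operatorname{var}U_j\le\sigma_j^2$. Hence, for a constant $C$ not depending on $j$,

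$$EU_j^2\le C\{\sigma_j^2+(j+1)^22^{-j/2}\}.$$

These bounds are summable, so $\sum_{j\ge m}U_j^2\to0$ almost surely. Together with (9), this proves (C3). ∎

## Appendix C. Proof of Proposition 3 and the threshold for (4)

(i) Fix $G^0$ and $x$. The variables $S_j=\sum_{|\epsilon|=j}p_\epsilon(x)\psi\{\eta_\epsilon(x)\}$ are independent and nonnegative. By concavity of $\min(\cdot,1)$, with $\xi$ standard normal,

$$E\min(S_j,1)\ge E\min\{\psi(\sigma_j\xi),1\}\ge c\min(\sigma_j^2,1)$$

for an absolute constant $c>0$. The three-series theorem gives $\sum_jS_j=\infty$ almost surely, so (C3) fails.

(ii) For $k\ge1$, choose $m_k\ge1$ with $W_{m_k}\ge4^km_k$. Let $B^k$ be the interval indexed by $m_k$ ones, and set

$$a_k=\frac{2^{-k-1}}{m_k},\qquad G^0=\Big(1-\sum_ka_k\Big)G_\theta+\sum_ka_kG_\theta(\cdot\mid B^k).$$

Then $G^0\ge G_\theta/2$, and convexity gives $D(G^0,G_\theta)\le\sum_ka_km_k\log2<\infty$.

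Let $Z_k$ be the sum of the $m_k$ processes on the branch leading to $B^k$. Since $-\log h(-t)\ge t$, we have $-\log G_x(B^k)\ge Z_k(x)$. The divergence on $B^k$ and its complement gives

$$D(G^0,G_x)\ge-a_k\log G_x(B^k)-\log2\ge a_kZ_k(x)-\log2.$$

By (F2), with $s^2=\sum_j\sigma_j^2$,

$$\mathrm{pr}(\sup Z_k<W_{m_k}/2)\le\exp\{-16^k/(8s^2)\}.$$

Almost surely, therefore, $\sup_xD(G^0,G_x)\ge2^{k-2}-\log2$ for all large $k$.

(iii) Sufficiency is Proposition 2. Necessity follows from (i) and (ii), because $\mathcal C$ contains every constant family with finite relative entropy. ∎

For (4), the process is rich, since each $\mathbb H_\epsilon$ contains the smooth functions. Consider the block $Y_l=\sum_{2^l\le j<2^{l+1}}\zeta_j$. Its variance is $v_l\asymp2^{-l}$, and

$$2v_l\{1-\exp(-A_{2^l}|x-x'|)\}\le E\{Y_l(x)-Y_l(x')\}^2\le2v_l\min(1,A_{2^{l+1}}|x-x'|).$$

Let $\mathcal N(\delta)$ be the covering number of $[0,1]$ in the standard deviation metric of $Y_l$. The Sudakov and Dudley bounds (Ledoux & Talagrand, 1991, Chs 3 and 11) state that

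$$c\sup_\delta\delta\{\log\mathcal N(\delta)\}^{1/2}\le E\sup Y_l\le C\int_0^\infty\{\log\mathcal N(\delta)\}^{1/2}\,d\delta.$$

A grid of spacing $1/A_{2^l}$ is $v_l^{1/2}$-separated. Also $\mathcal N(\delta)\le1+2v_lA_{2^{l+1}}/\delta^2$, and $\mathcal N(\delta)=1$ for $\delta^2>2v_l$. Thus $E\sup Y_l\asymp2^{l(b-1)/2}$. Finally, $W_m$ is nondecreasing and

$$E\sup Y_l\le W_{2^{l+1}}\le W_1+\sum_{i\le l}E\sup Y_i.$$

It follows that $W_m=O(m)$ exactly when $b\le3$.

## Appendix D. Proof of Proposition 4

By Proposition 2, $\mathcal S=\mathcal C$. Let $G^0\in\mathcal C$. Finiteness of $H$ gives the densities $g^0_x$. The approximations $G^0_{x,l}$ in Lemma 1 are continuous in $x$ in total variation. By Pinsker's inequality they converge to $G^0_x$ uniformly in $x$, so $x\mapsto g^0_x$ is continuous in $L^1$.

Apply Lemma 1 to $f_m(y)=y^2I\{|y|>m\}/(4\theta^2)$. It shows that the truncated second moments, which are continuous, converge uniformly. The second moment is therefore finite and continuous. So is the entropy, because

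$$H(x)=\int g^0_x\log g^0_x+\tfrac12\log(2\pi\theta^2)+\frac1{2\theta^2}\int y^2g^0_x(y)\,dy.$$

Conversely, the stated conditions give continuity of the $p_\epsilon$, and the same identity gives (C2).

These conditions do not involve $\theta$, and multiplying the covariance functions by a positive constant preserves richness and regularity. The probability in (1) is therefore positive for every value of the mixing parameters, and so is its integral. ∎

## Appendix E. Proof of Proposition 5

We compare the loss of the posterior on a new observation with its loss after that observation has been included. This is the leave-one-out device of stability theory (Bousquet & Elisseeff, 2002). Our use of $|h''|\le h'$ follows Bach (2010). Two further facts are needed.

* **(F5)** If $\xi$ has density proportional to $e^{-U}$, with $U$ smooth and $\nabla^2U$ positive definite, then $\operatorname{var}f(\xi)\le E\{\nabla f^{\mathrm T}(\nabla^2U)^{-1}\nabla f\}$ for smooth square-integrable $f$ (Brascamp & Lieb, 1976).
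* **(F6)** Linear images of log-concave distributions are log-concave. A log-concave variable of variance $v$ has fourth central moment at most $cv^2$, for an absolute constant $c$ (Borell, 1974).

Put $\sigma=\max_j\sigma_j$, which we may assume positive. Let $F(t)=2\arcsin\{h(t)^{1/2}\}$, so that $(F')^2=h'$.

**Lemma 2.** *Let $t$ have a log-concave law $\mu$ with mean $\bar t$, and suppose that $E_\mu e^{z(t-\bar t)}\le e^{z^2\sigma^2/2}$ for all real $z$. Let $\mu_\pm(dt)\propto h(\pm t)\mu(dt)$, and put*

$$\Delta_\pm=E_{\mu_\pm}\log h(\pm t)-E_\mu\log h(\pm t).$$

*There is a constant $C$, depending only on $\sigma$, such that $0\le\Delta_\pm\le C$ and, for all $r\in[0,1]$,*

$$r\Delta_++(1-r)\Delta_-\le\tfrac12E_\mu\kappa(r,t)+C\min(\operatorname{var}_{\mu_+}F,\operatorname{var}_{\mu_-}F).$$

*Proof.* Constants in this proof depend only on $\sigma$. Let $v\le\sigma^2$ be the variance of $\mu$; the case $v=0$ is trivial. Take $t,t'$ independent with law $\mu$, and put

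$$a=|t-t'|,\qquad d=|t-\bar t|+|t'-\bar t|,\qquad w=h(\bar t).$$

By (F6) and the Cauchy–Schwarz inequality,

$$E(a^2e^{2d})\le(Ea^4\,Ee^{4d})^{1/2}\le Cv,\qquad E(a^2e^{-2d})\ge\frac{(Ea^2)^2}{E(a^2e^{2d})}\ge cv.$$

The logarithms of $h$, $1-h$ and $h'$ are 1-Lipschitz. Between $t$ and $t'$, these functions are therefore within a factor $e^d$ of $w$, $1-w$ and $w(1-w)$, respectively. Likewise $cw\le Eh(t)\le Cw$. Since $(\log h)'=1-h$,

$$0\le\Delta_+=\frac{E[\{\log h(t)-\log h(t')\}\{h(t)-h(t')\}]}{2Eh(t)}\le\frac{w(1-w)^2E(a^2e^{2d})}{2Eh(t)}\le C_1v(1-w).$$

In the same way,

$$\operatorname{var}_{\mu_+}F=\frac{E[\{F(t)-F(t')\}^2h(t)h(t')]}{2\{Eh(t)\}^2}\ge\frac{w^3(1-w)E(a^2e^{-2d})}{2\{Eh(t)\}^2}\ge c_1vw(1-w).$$

By symmetry, $0\le\Delta_-\le C_1vw$ and $\operatorname{var}_{\mu_-}F\ge c_1vw(1-w)$.

Let $A>e$. If $r>Aw$, then $\kappa(r,\bar t)\ge r\log(r/w)-r+w\ge r(\log A-1)$. Whether or not $r>Aw$, it follows that

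$$r(1-w)\le Aw(1-w)+\kappa(r,\bar t)/(\log A-1).$$

The same bound holds for $(1-r)w$. Taking $\log A=1+4C_1\sigma^2$ gives

$$r\Delta_++(1-r)\Delta_-\le2AC_1vw(1-w)+\tfrac12\kappa(r,\bar t).$$

Convexity gives $\kappa(r,\bar t)\le E_\mu\kappa(r,t)$, which completes the proof. ∎

*Step 1: the posterior factorizes.* Let $g_{x,m}$ equal $2^mG_x(B_\epsilon)$ on $B_\epsilon$, for $|\epsilon|=m$. This is a martingale under $G_\theta$, and

$$E\int g_{x,m}^2\,dG_\theta\le\prod_j(1+\sigma_j^2/4)<\infty.$$

As in Kraft (1964), for each $x$ the limit is almost surely a density of $G_x$ with respect to $G_\theta$. The likelihood is thus $\prod_\epsilon\Lambda_\epsilon$, where

$$\Lambda_\epsilon=\prod_{i:\,y_i\in B_\epsilon}2h\{z_{\epsilon i}\eta_\epsilon(x_i)\},$$

with $z_{\epsilon i}=1$ if $y_i\in B_{\epsilon0}$ and $z_{\epsilon i}=-1$ otherwise.

Fix the data, and let $n_\epsilon$ be the number of responses in $B_\epsilon$. Since $2h(t)=e^{t/2-\psi(t)}$, the prior moments satisfy

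$$E\Lambda_\epsilon\ge\exp(-n_\epsilon\sigma_{|\epsilon|}^2/8),\qquad E\Lambda_\epsilon^2\le\exp(n_\epsilon^2\sigma_{|\epsilon|}^2/2).$$

The $n_\epsilon$ sum to $n$ on each level. By (5), $\prod_\epsilon E\Lambda_\epsilon$ converges in $(0,\infty)$, and $\prod_{|\epsilon|<m}(\Lambda_\epsilon/E\Lambda_\epsilon)$ is an $L^2$-bounded martingale. The posterior is therefore absolutely continuous with respect to the prior. Under it the $\eta_\epsilon$ are independent, each having its prior reweighted by $\Lambda_\epsilon$.

By (2), it suffices to bound the contribution $R$ of one word $\epsilon$ to $\mathcal R_n$. We drop the subscript $\epsilon$ and introduce one more observation $(x_N,y_N)$. Put

$$e_i=I\{y_i\in B\},\qquad\ell_i(\eta)=-e_i\log h\{z_i\eta(x_i)\}.$$

Let $\nu$, $\nu_n$ and $\nu_N$ be the prior and the two posteriors of $\eta$, and write $\nu(\cdot)$ for integration. For a fixed function $f$,

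$$E\ell_i(f)=R^*+\int p\,\kappa(r,f)\,dQ,\qquad R^*=-\int p\{r\log r+(1-r)\log(1-r)\}\,dQ.$$

Hence $R=E\nu_n(\ell_N)-R^*$. Define also $R'=E\nu_N(\ell_N)-R^*$.

Given the predictors, represent $\eta(x_i)$ as $c_i^{\mathrm T}\xi$ $(i\le N)$, where $\xi$ is standard normal under $\nu$ and $c_i^{\mathrm T}c_l=V(x_i,x_l)$. Set

$$\Gamma=\log\det\Big(I+\tfrac14\sum_{i\le N}e_ic_ic_i^{\mathrm T}\Big).$$

*Step 2: the loss within the sample.* This step follows Kakade & Ng (2005) and Seeger et al. (2008). By exchangeability and $D(\nu_N,\nu)\ge0$,

$$N(R'+R^*)=E\nu_N\Big(\sum_{i\le N}\ell_i\Big)\le-E\log\nu\big(e^{-\sum_{i\le N}\ell_i}\big).$$

For $f\in\mathbb H$, Taylor's theorem bounds $\ell_i(f+\eta)$ by $\ell_i(f)+e_i\eta(x_i)^2/8$ plus a term linear in $\eta$. The Cameron–Martin formula then gives

$$\nu\big(e^{-\sum\ell_i}\big)\ge e^{-\sum\ell_i(f)-\|f\|_{\mathbb H}^2/2}\ \nu\big(e^{\chi(\eta)-\sum e_i\eta(x_i)^2/8}\big)$$

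for a measurable linear functional $\chi$. By symmetry of $\nu$, $e^\chi$ may be replaced by $\cosh\chi\ge1$. The last integral is therefore at least $e^{-\Gamma/2}$, and

$$R'\le\int p\,\kappa(r,f)\,dQ+\frac{\|f\|_{\mathbb H}^2+E\Gamma}{2N}.\tag{10}$$

*Step 3: the posterior spread.* Under $\nu_N$, the negative log density of $\xi$ has Hessian $I+J$, where

$$J=\sum_{i\le N}e_ih'(c_i^{\mathrm T}\xi)c_ic_i^{\mathrm T}\le\tfrac14\sum_{i\le N}e_ic_ic_i^{\mathrm T}.$$

Apply (F5) to each $F(c_i^{\mathrm T}\xi)$ and sum. Since $(F')^2=h'$,

$$\sum_{i\le N}e_i\operatorname{var}_{\nu_N}F\{\eta(x_i)\}\le\nu_N\big[\operatorname{tr}\{J(I+J)^{-1}\}\big]\le\nu_N\{\log\det(I+J)\}\le\Gamma.\tag{11}$$

*Step 4: leaving one observation out.* Condition on the first $n$ observations and on $x_N$. Let $\mu$ be the law of $\eta(x_N)=c_N^{\mathrm T}\xi$ under $\nu_n$. It is log-concave by (F6).

Under $\nu_n$ the negative log density of $\xi$ has Hessian at least $I$, and exponential tilting does not change this Hessian. By (F5), the cumulant generating function of $\mu$ has second derivative at most $\|c_N\|^2\le\sigma^2$. Thus Lemma 2 applies.

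If $e_N=0$, then $\ell_N=0$. Given $e_N=1$, the law of $\eta(x_N)$ under $\nu_N$ is $\mu_+$ with probability $r(x_N)$, and is $\mu_-$ otherwise. Consequently

$$R-R'=E\big(e_N[r(x_N)\Delta_++\{1-r(x_N)\}\Delta_-]\big).$$

In particular $R$ is finite. Also $E[e_NE_\mu\kappa\{r(x_N),t\}]=R$. Lemma 2, exchangeability and (11) give

$$R-R'\le\frac R2+CE\big[e_N\operatorname{var}_{\nu_N}F\{\eta(x_N)\}\big]\le\frac R2+\frac{CE\Gamma}N.$$

Hence

$$R\le2R'+2CE\Gamma/N.\tag{12}$$

*Step 5: the determinant.* The matrix $\sum e_ic_ic_i^{\mathrm T}$ has the same nonzero eigenvalues as the operator $\sum e_iV(x_i,\cdot)\otimes V(x_i,\cdot)$ on $\mathbb H$. This operator has mean $N\iota^*\iota$, where $\iota$ is the natural map from $\mathbb H$ to $L^2(p\,dQ)$. Moreover, $\iota\iota^*$ is the integral operator with kernel $V$. Concavity of the log determinant gives

$$E\Gamma\le\sum_i\log(1+N\lambda_i/4).$$

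Combine this with (10) and (12), take the infimum over $f$, and sum over $\epsilon$. ∎

## Appendix F. Proofs of Propositions 6 and 7

We have $\sum_i\lambda_{\epsilon,i}=\int V_\epsilon(x,x)p_\epsilon(x)\,Q(dx)$. Taking $f=0$ therefore bounds the term of (6) indexed by $\epsilon$ by

$$2\int p_\epsilon\kappa(r_\epsilon,0)\,dQ+C\sigma_{|\epsilon|}^2\int p_\epsilon\,dQ.\tag{13}$$

*Proof of Proposition 6.* Suppose that $\int H\,dQ<\infty$. The bounds (13) sum to $2\int H\,dQ+C\sum_j\sigma_j^2<\infty$. By dominated convergence, it suffices to show that each term of (6) tends to zero.

The eigenvalue part tends to zero because $\sum_i\lambda_{\epsilon,i}<\infty$. The other part tends to $2\inf_{f\in\mathbb H_\epsilon}\int p_\epsilon\kappa(r_\epsilon,f)\,dQ$, which vanishes under (C1). For a rich process, consider the bounded function $f=\log\{(r_\epsilon+\delta)/(1-r_\epsilon+\delta)\}$. It satisfies $\kappa(r_\epsilon,f)\le2\delta$, and can be approximated in $L^1(Q)$ by elements of $\mathbb H_\epsilon$. Since $\kappa(r,\cdot)$ is 1-Lipschitz, the infimum again vanishes.

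Now suppose that $\int H\,dQ=\infty$. Each word contributes a finite amount to $\int D(G^0_x,G_x)\,Q(dx)$, so finiteness of this integral is a tail event. If it had prior probability one, it would hold for both $\eta$ and $-\eta$, and (8) would give $\int H\,dQ<\infty$. It therefore has prior probability zero. By Step 1 of Appendix E, it has posterior probability zero. ∎

*Proof of Proposition 7.* Implied constants depend only on $\alpha,\beta,q$ and $L$. Let $|\epsilon|=j$. The true logit $\eta^0=h^{-1}\circ r_\epsilon$ is the log ratio of the averages of $\varphi(x,\cdot)$ over two adjacent intervals of length $2^{-j-1}$. Hence

$$\|\eta^0\|_\infty\lesssim2^{-j\alpha}=A_j^{-\beta},\qquad\|\eta^0\|_{C^\beta}\lesssim1.$$

Also $\kappa(r_\epsilon,f)\le(f-\eta^0)^2/8$ and $p_\epsilon\,dQ\le L^22^{-j}\,dx$.

Put $\Omega_j=(N2^{-j})^{1/(2\beta+q)}$, and let $j_n$ be the largest $j\ge0$ with $\Omega_j\ge A_j$. Then $2^{j_n\alpha(2+1/\gamma)}\asymp N$. By (13), the levels $j>j_n$ contribute $O(4^{-j_n\alpha})$ to (6).

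Now let $j\le j_n$. The extension operator of Stein (1970, Ch. VI) is bounded on all $L^2$ Sobolev spaces of nonnegative integer order. By interpolation it is bounded on the Besov space $B^\beta_{2,\infty}$, into which $C^\beta(\mathcal X)$ embeds. Thus $\eta^0$ has an extension to $\mathbb R^q$ whose Fourier transform $\Phi$ satisfies

$$\int|\Phi|^2\lesssim A_j^{-2\beta},\qquad\int_{\|\omega\|>t}|\Phi|^2\lesssim t^{-2\beta}\quad(t\ge1).$$

Let $f$ have Fourier transform $\Phi\,I\{\|\omega\|\le\Omega_j\}$. Then

$$\int p_\epsilon\kappa(r_\epsilon,f)\,dQ\lesssim2^{-j}\Omega_j^{-2\beta}=\Omega_j^q/N.$$

The spectral formula for the Hilbert norm, followed by summation over dyadic shells, gives

$$\|f\|_{\mathbb H_\epsilon}^2\lesssim\int_{\|\omega\|\le\Omega_j}(A_j^2+\|\omega\|^2)^{\beta+q/2}|\Phi|^2\lesssim A_j^q+\Omega_j^q\lesssim\Omega_j^q.$$

Since $A_j\ge1$, the norm of $\mathbb H_\epsilon$ dominates a fixed multiple of the Sobolev norm of order $\beta+q/2$ on $\mathcal X$. The embedding of that Sobolev space into $L^2(\mathcal X)$ has $i$th singular value $O(i^{-\beta/q-1/2})$ (Edmunds & Triebel, 1996, Ch. 3). It follows that $\lambda_{\epsilon,i}\lesssim2^{-j}i^{-(2\beta+q)/q}$, and

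$$\sum_i\log(1+N\lambda_{\epsilon,i})\le\int_0^\infty\log\big\{1+C(\Omega_j^q/t)^{(2\beta+q)/q}\big\}\,dt\lesssim\Omega_j^q.$$

The levels $j\le j_n$ therefore contribute at most a constant multiple of

$$\sum_{j\le j_n}\frac{2^j\Omega_j^q}N=\sum_{j\le j_n}\Omega_j^{-2\beta}\lesssim\Omega_{j_n}^{-2\beta}\le4^{-j_n\alpha}.$$

Finally, $4^{-j_n\alpha}\asymp N^{-2\gamma/(2\gamma+1)}$. ∎
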